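# Testing linear hypotheses on spectral matrices at a guaranteed level without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of linear restrictions on the spectral measure of a multivariate stationary series. The leading example is equality of the spectral density matrices of several mutually dependent processes. We construct a randomized procedure that needs no symmetry of the null hypothesis. Its tests keep their level in finite samples for every stationary Gaussian process, with no condition on the spectral measure. Asymptotically this guarantee costs nothing: over smooth spectra, the procedure matches the power of any test, even one that knows the nuisance parameter. An $L_2$-type version also keeps its asymptotic level uniformly over all square-summable filters of a non-Gaussian, nonlinear noise. Finally, a pointwise spectral hypothesis can be tested without regularity conditions exactly against the alternatives that leave its closed convex hull.

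## 1. Introduction and motivation

Suppose that $q$ stationary series of dimension $p$ are recorded at the same $n$ time points, and that we want to know whether their spectra agree. For two independent univariate series, Coates and Diggle [4] proposed periodogram tests. Diggle and Fisher [6] obtained critical values by exchanging the two periodograms frequency by frequency. Eichler [7] and Dette and Paparoditis [5] developed $L_2$-type tests that allow dependence between the series. Jentsch and Pauly [10] determined when frequency-wise permutation calibrates such a statistic asymptotically. Recently, Nadin, Krivobokova and Enikeeva [12] gave a rate-optimal test of asymptotic level $\alpha$ for two independent Gaussian series with smooth spectra.

The classical reason for randomizing is a level that holds in finite samples, whatever the nuisance parameter. None of these results provides this, and there are two obstacles.

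The first is leakage between frequencies. Let $n$ be odd and $X_t=(-1)^t(Z_1,Z_2)^T$, with independent standard normal $Z_1,Z_2$. The spectra agree, but all periodogram differences are nonzero and have the same sign. Once neighbouring kernel windows overlap, every non-constant pattern of exchanges strictly lowers the statistic of [10]. Their uncentered randomization test therefore rejects with probability one. By continuity, its supremum size is also one over pairs of independent, identically distributed Gaussian AR(1) series. Preinerstorfer and Pötscher [13] found this type of failure for autocorrelation-robust tests in regression.

The second obstacle remains when leakage is removed. If the series are dependent and $q\ge3$ or $p\ge2$, their periodograms are in general not exchangeable, even in the limit. The usual invariance argument is then unavailable.

We overcome both obstacles for every linear hypothesis on the spectral matrix.

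* Theorem 2.1 gives a finite-sample level for all stationary Gaussian processes.
* Theorem 3.1 and Corollary 3.1 show that no asymptotic power is lost over smooth spectra.
* Theorem 4.1 gives asymptotic validity for nonlinear processes, uniformly over all filters.
* Theorem 5.1 determines which nonlinear hypotheses can be tested at a guaranteed level.

Several ingredients have earlier sources. We control leakage by Thomson's multitapers [17] and the eigenvalue bounds of [11]. Products of betting factors are a standard route to finite-sample tests [18]. Our tracking of a normal density by such a product is related to the game-theoretic central limit theorem [15] and to stochastic localization [8]. Completing a quadratic variation with independent noise is a device from martingale limit theory; see [2]. Romano and Wolf [14] combined finite-sample validity with efficiency for the mean of bounded i.i.d. data. The embedding into a longer periodic series in Section 7.3 follows Golubev, Nussbaum and Zhou [9]. The central step here is an acceptance rule that takes the place of invariance. It rests on a betting factor that is valid for all centered log-concave variables, whatever their scale.

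Section 2 describes the procedure and Section 3 its efficiency. Sections 4 and 5 treat non-Gaussian processes and nonlinear hypotheses. Section 6 discusses limitations, and Section 7 contains the proofs.

### 1.1. Notation and formulation of the problem

We observe $X_1,\dots,X_n$ from a centered stationary process in $\mathbb R^d$ with
$$E X_{t+h}X_t^T=\int e^{ih\omega}F(d\omega).$$
We write $f$ for the density of $F$, if there is one. Fix linearly independent Hermitian $d\times d$ matrices $L_1,\dots,L_k$. For Hermitian $g$, put
$$\mathcal L(g)=(\operatorname{tr}L_ig)_{i\le k},\qquad V(g)=(\operatorname{tr}L_igL_jg)_{i,j\le k}.$$
If $w$ is circular complex normal with covariance $g$, then $\mathcal L(ww^*)$ has mean $\mathcal L(g)$ and covariance $V(g)$. We test
$$H_0:\quad \mathcal L(F(\Omega))=0\ \text{ for all Borel sets }\Omega\subset(0,\pi).$$
The problem of [10] is the case $d=pq$, $k=(q-1)p^2$, in which $\mathcal L$ lists the differences of the diagonal blocks. Other examples are non-correlation of sub-series and second-order time reversibility. Let $\mathcal G_0$ be the set of **all** centered stationary Gaussian laws that satisfy $H_0$.

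The Euclidean and Frobenius norms are written $\|\cdot\|$, the operator norm $\|\cdot\|_{\rm op}$, and the norm of $L^2(0,\pi)$ is $\|\cdot\|_2$. Total variation distance is $d_{TV}$, and $Z$ is an independent standard normal vector. The positive constants $c,C$ may change from line to line.

## 2. The randomized procedure

### 2.1. Bands and tapers

Divide $(0,\pi)$ into the bands $\Omega_b=(\pi(b-1)/B,\pi b/B)$, with midpoints $\lambda_b$, $b\le B$. Choose orthonormal $g_1,\dots,g_K\in\mathbb R^n$, where $BK\le n$. Set
$$\hat g_j(\omega)=\sum_{t=1}^ng_j(t)e^{it\omega},\qquad \eta=\max_{j\le K}\ \sup_{\pi/(2B)\le|\omega|\le\pi}|\hat g_j(\omega)|,$$
$$J_j(\lambda)=\frac1{\sqrt{2\pi}}\sum_{t=1}^ng_j(t)e^{-it\lambda}X_t,\qquad \tilde f(\lambda)=\frac1K\sum_{j\le K}\|J_j(\lambda)\|^2 .$$
The leakage $\eta$ is a computable constant. For the first $K$ Slepian tapers of half-bandwidth $\pi/(2B)$ and large $n$,
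$$K=\lfloor n/(2B)\rfloor-\lceil\log^3n\rceil\ge1\quad\text{implies}\quad \eta\le e^{-c\log^2n}. \tag{2.1}$$

### 2.2. The algorithm

Let $\Lambda$ consist of the $\lambda_b$ and the $n$ Fourier frequencies. Fix $0<R\le n$ and $r\in\mathbb N$, and define
$$\beta(s)=(1+s)\mathbf 1\{|s|\le 1/4\}.$$
If the algorithm stops, its output is $G=\partial$. Every test $\chi:\mathbb R^r\to[0,1]$ is extended by $\chi(\partial)=0$.

**Step 1.** Stop if $\max_\Lambda\tilde f>R$.

**Step 2.** Draw independent standard complex normal $\zeta_{bj}\in\mathbb C^d$. Put
$$w_{bj}=J_j(\lambda_b)+\frac{\zeta_{bj}}n,\qquad I_b=\frac1K\sum_{j}w_{bj}w_{bj}^*-\frac{\mathrm{Id}}{n^2},\qquad D_b=\mathcal L(I_b).$$

**Step 3.** Let $H_b$ be any real $r\times k$ matrix that depends measurably on $I_1,\dots,I_{b-1}$. Put
$$\xi_b=H_bD_b,\qquad S_b=\sum_{b'\le b}\xi_{b'},\qquad A_b=\mathrm{Id}-\sum_{b'\le b}\xi_{b'}\xi_{b'}^T .$$
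Stop unless $A_B$ is positive definite.

**Step 4.** Let $u_b$ be the density of $\mathcal N(S_b,A_b)$, for $0\le b\le B$. Draw $G^*$ from $u_B$.

**Step 5.** With $a_b(y)=\xi_b^TA_{b-1}^{-1}(y-S_{b-1})$, output $G=G^*$ with probability
$$\min\Big\{1,\ \frac{u_0(G^*)}{u_B(G^*)}\prod_{b\le B}\beta(a_b(G^*))\Big\}.$$
Otherwise stop.

**Theorem 2.1 (Finite-sample level).** *For every $n$, every choice above, every law in $\mathcal G_0$ and every test $\chi$,*
$$E\chi(G)\le E\chi(Z)+n\sqrt\eta .$$

Thus any test of size at most $\alpha-n\sqrt\eta$ for a standard normal vector becomes a level-$\alpha$ test of $\mathcal G_0$. The spectral measure may have poles, atoms or singular parts, and the components may depend on each other arbitrarily. Additional stopping rules preserve the inequality.

## 3. Asymptotic efficiency

### 3.1. Assumptions

**Assumption 3.1 (Tuning).** Let $m=\lfloor n^{1/15}\rfloor$, $B=m^{14}$ and $R=\log n$. Use the tapers in (2.1), so that $K\sim m/2$.

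Group the bands into $N=m^4$ *cells* of $m^{10}$ consecutive bands. The first $m^9$ bands of each cell are *pilot bands*. Let $\hat f_\ell$ be the average of $I_b$ over the pilot bands of cell $\ell$, with its eigenvalues clipped to $[1/R,R]$.

Put $v_b=0\in\mathbb R^2$ on pilot bands. On the remaining bands of a cell, the coordinates of $v_b$ are a positive constant and an increasing affine function of $b$, chosen so that $\sum v_bv_b^T=\mathrm{Id}$ over the cell.

Take $r=2kN$. For $b$ in cell $\ell$, the only nonzero block of $H_b$ is the $\ell$th, and it equals
$$\sqrt{(1-1/m)K}\ v_b\otimes V(\hat f_\ell)^{-1/2}.$$
In Step 3, stop also unless $A_B\succeq \mathrm{Id}/(2m)$.

Fix $C_0>1$. Let $\mathcal F$ be the class of spectral densities whose eigenvalues lie in $[1/C_0,C_0]$ and whose derivative is $C_0$-Lipschitz on the circle. Its local part is
$$\mathcal F_n=\{f\in\mathcal F:\ n\|\mathcal Lf\|_2^2\le n^{1/8}\}.$$
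Let $p_\ell(\omega)\in\mathbb R^2$ consist of the first two orthonormal Legendre polynomials on cell $\ell$. Define $\mu(f)\in\mathbb R^r$ by its blocks
$$\mu_\ell(f)=\sqrt{\frac n{2\pi}}\int_{\text{cell }\ell}p_\ell(\omega)\otimes V(f(\omega))^{-1/2}\mathcal Lf(\omega)\,d\omega .$$

Far from the null the algorithm may stop, so we add a companion test. Split the bands into $P=\lceil n^{2/9}\rceil$ groups of consecutive bands, of nearly equal size. Let $\bar D_{g,i}$ be the average of the $i$th coordinate $D_{b,i}$ over the odd $b$ in group $g$. Put
$$h=Kn^{-1/9},\qquad \mathcal E_i=\prod_g\ \prod_{b\in g,\ b\text{ even}}\beta(h\bar D_{g,i}D_{b,i}).$$
The test $\varphi_n^{\rm far}$ rejects if Step 1 does not stop and $\max_i\log\mathcal E_i\ge n^{1/80}\log n$.

Finally, for $f_0\in\mathcal F$ with $\mathcal Lf_0=0$, let
$$\mathcal F(f_0)=\{f\in\mathcal F:\ f^{-1}-f_0^{-1}\in\operatorname{span}(L_1,\dots,L_k)\text{ on }(0,\pi)\}.$$
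This is the model in which the nuisance parameter is known. Indeed, every positive definite $g$ has exactly one positive definite $g_0\in\ker\mathcal L$ with $g^{-1}-g_0^{-1}$ in this span. It minimizes the strictly convex function $\operatorname{tr}(g^{-1}g_0)-\log\det g_0$.

### 3.2. Asymptotic results

**Theorem 3.1 (Asymptotic sufficiency).** *Let the process be Gaussian and let Assumption 3.1 hold.*

*(a) $d_{TV}\big(G,\mathcal N(\mu(f),\mathrm{Id})\big)\to0$, uniformly over $f\in\mathcal F_n$.*

*(b) The test $\varphi_n^{\rm far}$ has size at most $k/n+n\sqrt\eta$ on $\mathcal G_0$. Its power tends to one uniformly on $\mathcal F\setminus\mathcal F_n$.*

*(c) For each null density $f_0\in\mathcal F$ there are Markov kernels $\Pi_n$ such that*
$$\sup_{f\in\mathcal F(f_0)\cap\mathcal F_n}d_{TV}\big(\Pi_n\mathcal N(\mu(f),\mathrm{Id}),\ (X_1,\dots,X_n)\big)\to0 .$$

So $G$, which is computed without knowing $f_0$, retains locally all the information available to someone who knows $f_0$.

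**Corollary 3.1 (No loss of power).** *Let $f_0\in\mathcal F$ satisfy $H_0$. Let $\psi_n$ be any tests with $\limsup E_{f_0}\psi_n\le\alpha$ under this single Gaussian law. Then there are tests $\chi_n$ such that $\varphi_n=\max\{\chi_n(G),\varphi_n^{\rm far}\}$ satisfies*
$$\sup_{\mathcal G_0}E\varphi_n\le\alpha\ \text{ for all large }n,\qquad \liminf_{n\to\infty}\ \inf_{f\in\mathcal F(f_0)}(E_f\varphi_n-E_f\psi_n)\ge0 .$$

For the finitely many remaining $n$, one can use the trivial test. In particular, imposing level $\alpha$ on all of $\mathcal G_0$ changes no asymptotic power envelope, minimax separation rate or sharp minimax constant within $\mathcal F(f_0)$.

## 4. Non-Gaussian and nonlinear processes

**Assumption 4.1.** The noise $(e_t)$ is a fixed strictly stationary process in $\mathbb R^{d'}$. It is centered and serially uncorrelated, has identity covariance, and has absolutely summable cumulants of every order. We observe
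$$X_t=\sum_{j\in\mathbb Z}\Psi_je_{t-j},\qquad\sum_j\|\Psi_j\|^2<\infty,$$
where the real matrices $\Psi_j$ may depend on $n$.

Every process that satisfies Assumption 2.1 of [10] and has a positive definite spectral density is of this form. To see this, apply the summable whitening filter with symbol $(2\pi f)^{-1/2}$. Assumption 4.1 also allows long memory and roots arbitrarily close to the unit circle.

Let $W_n$ be symmetric, nonnegative definite $r\times r$ matrices with $\|W_n\|=1$, $\|W_n\|_{\rm op}\to0$ and $o(N)$ nonzero entries per row. Put
$$T_n(y)=\frac{y^TW_ny-\operatorname{tr}W_n}{\sqrt2}.$$
For example, $W_n$ may be the normalized projection onto functions that are constant on each of a growing number of nearly equal unions of cells. Then $T_n$ is an $L_2$-type statistic in the studentized smoothed contrasts.

Let $\varphi_n^{L_2}$ reject if $\varphi_n^{\rm far}$ rejects, or if $G\ne\partial$ and $T_n(G)$ exceeds the upper $(\alpha-k/n-2n\sqrt\eta)$-quantile of $T_n(Z)$. This test has level $\alpha$ on $\mathcal G_0$.

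**Theorem 4.1 (Validity uniformly over filters).** *Let Assumptions 3.1 and 4.1 hold.*

*(a) $\limsup_n\sup_\Psi E\varphi_n^{L_2}\le\alpha$, where the supremum is over all square-summable filters that satisfy $H_0$.*

*(b) If $f_n\in\mathcal F_n$ and $\mu(f_n)^TW_n\mu(f_n)/\sqrt2\to\nu<\infty$, then*
$$\liminf_n E\varphi_n^{L_2}\ge\Phi\big(\nu-\Phi^{-1}(1-\alpha)\big).$$
*In particular, the test is asymptotically exact at null densities in $\mathcal F$.*

*(c) The test is consistent against every fixed alternative in $\mathcal F$.*

## 5. Nonlinear hypotheses

Eichler [7] also treats nonlinear restrictions on $f(\omega)$. Let $\mathcal M$ be a nonempty cone of nonnegative definite matrices and $\mathcal C$ its closed convex hull. Let $H(\mathcal M)$ consist of the centered stationary Gaussian laws that have a density with $f(\omega)\in\mathcal M$ for almost all $\omega\in(0,\pi)$.

**Theorem 5.1 (Testability).** *Consider Gaussian alternatives with a spectral density $f$ that is positive definite on a set of positive measure.*

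*(a) If $f(\omega)\in\mathcal C$ almost everywhere on $(0,\pi)$, then, for every $n$, each level-$\alpha$ test of $H(\mathcal M)$ has power at most $\alpha$ at $f$.*

*(b) One sequence of level-$\alpha$ tests of $H(\mathcal M)$ is consistent against all the other alternatives.*

**Example 5.1 (Partial coherence).** Let $d\ge3$ and $\mathcal M=\{g\succ0:(g^{-1})_{12}=0\}$. If $v_3\ne0$, then $vv^*+\varepsilon\operatorname{diag}(1,1,0,1,\dots,1)$ belongs to $\mathcal M$, because all other coordinates are independent given the third. Hence $\mathcal C$ contains every nonnegative definite matrix. No test of vanishing partial coherence has both a guaranteed level and nontrivial power against these alternatives. This is a spectral counterpart of the impossibility theorem of Shah and Peters [16].

## 6. Final remarks and outlook

The finite-sample guarantee is for Gaussian processes. Theorem 4.1 cannot be made uniform over the noise law as well, for the reason found by Bahadur and Savage [1]. Take a bivariate moving average of finite order. Add to each component an independent moving average with the spectrum of the other, driven by i.i.d. noise that is zero with probability close to one. The spectra are then equal, while the sample is unchanged with probability close to one.

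The procedure is randomized and is not scale equivariant. At irregular spectra it may keep its level by stopping, and we claim efficiency only on $\mathcal F$. Assumption 3.1 was chosen for the proofs and becomes effective only at extremely large $n$. Theorem 2.1 holds for every tuning, but a good choice for moderate samples remains to be studied.

## 7. Proofs

### 7.1. Proofs of Section 2

**Lemma 7.1.** *If $Y$ is constant or has a log-concave density, and $EY\le0$, then $E\beta(Y)\le1$.*

*Proof.* The constant case is clear. Put $\rho=P(|Y|>1/4)$. We must show that $E[Y;|Y|\le1/4]\le\rho$, which is immediate if $\rho\ge1/4$.

Otherwise the distribution function $F_Y$ satisfies $F_Y(-1/4)\le\rho<1/4$ and $F_Y(1/4)>3/4$. Since $F_Y$ is log-concave, $F_Y(-1/4-s)\le\rho\,3^{-2s}$ for $s\ge0$. Using $EY\le0$, we obtain
$$E[Y;|Y|\le1/4]\le E[-Y;Y<-1/4]\le\rho\Big(\frac14+\frac1{2\log3}\Big)\le\rho.\qquad\square$$

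Write $X_t=\int e^{it\omega}\mathcal Z(d\omega)$. Define the *ideal coefficients*
$$w_{bj}^\circ=\frac1{\sqrt{2\pi}}\int_{\Omega_b}\hat g_j(\omega-\lambda_b)\,\mathcal Z(d\omega)+\frac{\zeta_{bj}}n,$$
and form $I_b^\circ,D_b^\circ$ from them. Then
$$EI_b^\circ=\int_{\Omega_b}\kappa_b\,dF,\qquad \kappa_b(\omega)=\frac1{2\pi K}\sum_j|\hat g_j(\omega-\lambda_b)|^2 . \tag{7.1}$$
Hence $ED_b^\circ=0$ under $H_0$.

For a Gaussian process, the vectors $(w_{bj}^\circ)_j$ are independent and circular complex normal, because the sets $\pm\Omega_b$ are disjoint. After diagonalization, every $\operatorname{tr}(LI_b^\circ)$ with $L$ Hermitian is a constant plus a linear combination of independent exponential variables. It is therefore log-concave or constant, and Lemma 7.1 applies to it whenever its mean is nonpositive.

Put $M_*=\max_\Lambda E\tilde f$.

**Lemma 7.2.** *For every stationary process with finite variance,*
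$$d_{TV}(w,w^\circ)\le\eta\sqrt{n^3M_*/\pi}. \tag{7.2}$$
*For a Gaussian process and any measurable $\phi$ with values in $[0,1]$,*
$$E[\phi(w);\ \text{Step 1 does not stop}]\le E\phi(w^\circ)+n\sqrt\eta. \tag{7.3}$$

*Proof.* Averaging over the Fourier frequencies gives $M_*\ge E\|X_0\|^2/(2\pi)$. Hence $E\|w-w^\circ\|^2\le n\eta^2M_*$. Given the process, the laws of $w$ and $w^\circ$ are translates of one normal law, at distance at most $n\|w-w^\circ\|/\sqrt\pi$. This proves (7.2).

A nonnegative quadratic form $Y$ in centered Gaussian variables with $EY=1$ has $Ee^{-tY}\le(1+2t)^{-1/2}$. Taking $t=1/(2s)$ gives
$$P(Y\le s)\le\sqrt{es}. \tag{7.4}$$
So Step 1 is passed with probability at most $\sqrt{eR/M_*}$. The error in (7.3) is at most the smaller of this bound and (7.2). Their geometric mean is at most $n\sqrt\eta$. $\square$

*Proof of Theorem 2.1.* By (7.3), it suffices to run Steps 3–5 on $w^\circ$. Put $a_b(y)=0$ when $A_{b-1}$ is not positive definite. Given $w^\circ$, the output has on $\mathbb R^r$ a sub-probability density bounded by
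$$u_0(y)\prod_b\beta(a_b(y)).$$
For fixed $y$, the variable $a_b(y)$ is linear in $D_b^\circ$, with coefficients determined by the earlier bands. By Lemma 7.1 and successive conditioning, the product has expectation at most one. Multiply by $\chi(y)$ and integrate. $\square$

*Proof of (2.1).* By [11, Corollary 1], the Slepian taper with index $j$, counted from $0$, has outside its band an energy fraction of at most
$$8\exp\Big(-\frac{\pi^2(\lfloor n/(2B)\rfloor-j-2)}{2\log 4n}\Big),\qquad j<\lfloor n/(2B)\rfloor .$$
For $j<K$ this is at most $e^{-c\log^2n}$. Since $|\hat g_j'|\le n^{3/2}$, a value $\eta$ outside the band forces energy at least $c\eta^3n^{-3/2}$ there. $\square$

### 7.2. Auxiliary results

In this subsection Assumptions 3.1 and 4.1 hold. The *Gaussian model* has the same filter and i.i.d. standard normal noise. Every Gaussian process with a spectral density arises in this way. Uniform assertions are proved along arbitrary sequences of processes.

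Let $e$ collect all noise coordinates and the standardized real coordinates of the $\zeta_{bj}$ and of $Z$. The real and imaginary parts of $w^\circ_{bj}$ are linear forms in $e$. Their coefficient vectors lie in a space $\mathcal H_b$, consisting of the sequences with Fourier transform supported in $\pm\Omega_b$ together with the coordinates of $(\zeta_{bj})_j$. These spaces are orthogonal.

By Cauchy–Schwarz, $|a(i)|\le\|a\|/\sqrt B$ for $a\in\mathcal H_b$ and each noise index $i$. Let a matrix $M$ have its rows and columns in $\mathcal H_b$, with $\|M\|\le1$. Then
$$\|M(i,\cdot)\|\le B^{-1/2},\qquad \sum_tM(i_t,i_t')^2\le B^{-1}, \tag{7.5}$$
where $i_t,i'_t$ are the shifts by $t$ of any two noise indices.

For each band, consider the span of the centered real and imaginary parts of the entries of $I_b^\circ$. Choose a basis of variables $e^TMe-\operatorname{tr}M$ that is orthonormal in the Gaussian model. Let $Y$ list these variables, at most $d^2$ per band, followed by the coordinates of $Z$.

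**Lemma 7.3 (Moments).**

*(a) For $s\ge1$, every symmetric $M$ of finite rank and every symmetric $Q$,*
$$\|e^TMe-\operatorname{tr}M\|_{L^s}\le C_s\|M\|,\qquad \|Y^TQY-\operatorname{tr}Q\|_{L^s}\le C_s\|Q\| .$$

*(b) Let $Q^0$ be the part of $Q$ whose two indices belong to the same band. Suppose that $\|Q\|\le1$, $\|Q^0\|\to0$, and $Q$ has $o(B)$ nonzero entries per row. Then each moment of $Y^TQY-\operatorname{tr}Q$ differs by $o(1)$ from its value in the Gaussian model.*

*(c) If $M_*>R^2$, Step 1 stops with probability tending to one.*

*Proof.* A moment is the expectation of a product of tensors applied to $e$. Expand it over the partitions of the tensor indices into cumulant blocks [3, Section 2.3]. The pair partitions give the Gaussian value.

Call a block *large* if it has at least three elements. By cumulant summability, we may fix the relative lags and the components in every large block, provided that our bounds are uniform in them. Each block then carries one summation variable.

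Within each tensor, identify the indices that share a block, and sum out the blocks lying entirely in that tensor. Every remaining variable occurs in at least two of the resulting arrays. Repeated use of Cauchy–Schwarz bounds the whole sum by the product of their $\ell^2$ norms.

For $e^TMe-\operatorname{tr}M$, centering removes the internal pair. The array is then a restriction of $M$, and the first bound in (a) follows.

Next split $Q$ into boundedly many pieces, so that each of the two factors ranges over at most one variable per band. A piece without $Z$ has the tensor
$$\sum_{b,b'}Q_{bb'}M_b\otimes M'_{b'},$$
whose indices we number $1,\dots,4$. Centering of $Y$ excludes the blocks $\{1,2\}$ and $\{3,4\}$. Subtracting $\operatorname{tr}Q$ excludes the two other complete internal pairings. Let $\Delta\le B$ bound the number of nonzero entries in a row or column of the piece, and put $m_b=(M_b(i_t,i'_t))_t$. By orthogonality of the bands and (7.5), the possible arrays satisfy the following bounds, up to symmetry.

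1. If no two indices share a block, the norm is at most $\|Q\|$. Fixing the variable of a large block gives a slice of norm at most $\|Q\|/\sqrt B$.
2. If $1,2$ share a large block and no block is internal, the squared norm is at most $\sum_{b'}\|\sum_bQ_{bb'}m_b\|^2\le\Delta\|Q\|^2/B$.
3. If $1,3$ share a large block and no block is internal, the squared norm is at most
$$\sum_{t,b,b'}Q_{bb'}^2\|M_b(i_t,\cdot)\|^2\|M'_{b'}(i'_t,\cdot)\|^2\le\|Q\|^2/B.$$
4. If $\{1,2,3\}$ is a block, the array is $\sum_{b'}M'_{b'}\sum_bQ_{bb'}m_b$, with $m_b$ placed on the appropriate indices. The bound of case 2 applies.
5. If $\{1,2,3,4\}$ is a block, the value is at most $\sum|Q_{bb'}|/B\le\sqrt{\Delta/B}\,\|Q\|$.
6. If $\{1,3\}$ is a block, the array is a restriction of $\sum_bQ_{bb}M_bM'_b$. Its norm is at most $\|Q^0\|$.

Further identifications in cases 2 and 3 only restrict the array. For pieces involving $Z$, only cases 1 and 2 give nonzero terms, with the same bounds. This proves (a).

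For (b), take a partition with a large block. If some tensor falls under cases 2–6, its array has norm $o(1)$. Otherwise the large block meets three different tensors. Fix its variable $t$ and apply Cauchy–Schwarz to all other variables. Bound one slice by $B^{-1/2}$ and sum two others over $t$. The contribution is $O(B^{-1/2})$.

For (c), let $\lambda$ attain $M_*$. Up to an $o_P(1)$ leakage error, $\tilde f(\lambda)/M_*=e^TMe$. Here $M\succeq0$, $\operatorname{tr}M\to1$, and $M$ is band-limited to within $\pi/(2B)$ of $\pm\lambda$. It satisfies (7.5), so the preceding argument shows that all moments agree with the Gaussian ones up to $o(1)$. Each subsequential limit in the Gaussian model has an exponential moment and is thus determined by its moments. By (7.4), it has no atom at zero. Since $R/M_*\to0$, the claim follows. $\square$

**Lemma 7.4 (Normal approximation).** *Let $U\in\mathbb R^{2k}$ have identity covariance. Suppose that every $t^T(U-EU)$ is distributed as a centered normal variable plus an independent sum $\sum_j\theta_j(E_j-1)$, where the $E_j$ are independent standard exponentials and $|\theta_j|\le\varepsilon\|t\|$. For small $\varepsilon$,*
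$$d_{TV}\big(U,\mathcal N(EU,\mathrm{Id})\big)\le C\varepsilon\log^{2k}(1/\varepsilon).$$

*Proof.* The characteristic function of $U-EU$ is
$$e^{-\sigma^2/2}\prod_j\frac{e^{-i\theta_j}}{1-i\theta_j},\qquad \sigma^2+\sum_j\theta_j^2=\|t\|^2.$$
For $\varepsilon\|t\|\le1/2$, it differs from $e^{-\|t\|^2/2}$ by at most $\varepsilon\|t\|^3e^{-\|t\|^2/6}$. By concavity of the logarithm, its modulus never exceeds $(1+\varepsilon^2\|t\|^2)^{-1/(2\varepsilon^2)}$. Fourier inversion shows that the densities differ uniformly by $O(\varepsilon)$. Both laws have bounded exponential moments, so their mass outside a ball of radius $C\log(1/\varepsilon)$ around $EU$ is $O(\varepsilon)$. $\square$

We also use the following standard consequence of Pinsker's inequality:
$$d_{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le C\|\Sigma^{-1/2}(a-a')\|+C\|\Sigma^{-1}\|_{\rm op}\|\Sigma-\Sigma'\| . \tag{7.6}$$

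Write $U_n\prec t_n$ if, for every $\varepsilon>0$, the probability that $|U_n|>n^\varepsilon t_n$ decays faster than every power of $n$. Lemma 7.3(a) yields bounds of this type. They absorb powers of $\log n$ and hold simultaneously over polynomially many indices.

For $f\in\mathcal F$, the covariance of $(w^\circ_{bj})_j$ is $\mathrm{Id}\otimes f(\lambda_b)+O(1/B)$ in operator norm. Consequently,
$$EI_b^\circ=f(\lambda_b)+O(1/B),\qquad \|I_b^\circ-EI_b^\circ\|\prec K^{-1/2}. \tag{7.7}$$
In the Gaussian model we also have $K\operatorname{Cov}D_b^\circ=V(f(\lambda_b))+O(1/B)$. Similarly, $M_*\le C$ and $|\tilde f-E\tilde f|\prec K^{-1/2}$ on $\Lambda$. Thus Step 1 is passed with probability tending to one, and (7.2) allows us to replace $w$ by $w^\circ$. For $f\in\mathcal F_n$, Lipschitz continuity gives
$$\sup_\omega\|\mathcal Lf(\omega)\|\le C\|\mathcal Lf\|_2^{2/3}\le Cn^{-7/24}\le C/N. \tag{7.8}$$

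Let $\bar H_b$ be the deterministic weights obtained by using $EI_b^\circ$ in the pilot averages. Put $\bar S=\sum_b\bar H_bD_b^\circ$. Let $\Gamma_b$ be the covariance of $\sum_{b'\le b}\bar H_{b'}D^\circ_{b'}$ in the Gaussian model; it is block diagonal. If
$$\mathrm{Id}-\Gamma_B\succeq\mathrm{Id}/(4m), \tag{7.9}$$
define $\bar G=\bar S+(\mathrm{Id}-\Gamma_B)^{1/2}Z$.

**Lemma 7.5.** *Suppose that either $f\in\mathcal F_n$, or $H_0$ holds and $M_*\le R^2$.*

*(a) Along sequences that violate (7.9), $P(G=\partial)\to1$.*

*(b) Along sequences that satisfy (7.9), $E\chi(G)\le E\chi(\bar G)+o(1)$ uniformly in $\chi$. In the Gaussian model, $d_{TV}(\bar G,\mathcal N(E\bar S,\mathrm{Id}))\to0$.*

*(c) If $f\in\mathcal F_n$, then (7.9) holds eventually, $d_{TV}(G,\bar G)\to0$ and $\|E\bar S-\mu(f)\|\to0$.*

*Proof.* By (7.2), we may use the ideal coefficients, and we drop the superscript. In both situations, the entries of $I_b$ have Gaussian standard deviation $O(R^2)$, and $\|ED_b\|\le Cm^{-4}$. Also $\|v_b\|\le Cm^{-5}$ and $K\le Cm$.

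By Lemma 7.3(a), the pilot averages have errors $\prec m^{-9/2}$. Clipping is Lipschitz, and $V^{-1/2}$ has a Lipschitz constant $R^{O(1)}$ on clipped matrices. So the whitening matrices also have errors $\prec m^{-9/2}$.

The same lemma gives $\sqrt K\,\|\sum v_b\otimes D_b\|\prec m^{3/2}$ in each cell. Every partial sum
$$K\sum v_bv_b^T\otimes D_bD_b^T$$
within a cell has norm $\prec m$. Replacing $D_bD_b^T$ by the Gaussian covariance of $D_b$ changes it by $\prec m^{-4}$. Therefore
$$\|S_B-\bar S\|\prec m^{-1},\qquad\max_b\|A_b-(\mathrm{Id}-\Gamma_b)\|_{\rm op}\prec m^{-7/2}. \tag{7.10}$$
This proves (a).

Under (7.9), equations (7.6) and (7.10) show that the conditional laws of $G^*$ and $\bar G$ are at distance $\prec m^{-1/2}$. In the Gaussian model, the $N$ blocks of $\bar G$ are independent. They satisfy Lemma 7.4 with $\varepsilon=m^{-9/2}R^{O(1)}$. Summing over the blocks proves (b).

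Now let $f\in\mathcal F_n$. Fix a cell $\ell$ and restrict all vectors and matrices to its block. For $b$ in this cell,
$$\mathrm{Id}-\Gamma_{b-1}=\Theta_b+O(1/N),\qquad \Theta_b=\Big(\frac{\mathrm{Id}}m+\Big(1-\frac1m\Big)\sum_{b'\ge b}v_{b'}v_{b'}^T\Big)\otimes\mathrm{Id},$$
where the sum runs within the cell. In particular, $\mathrm{Id}-\Gamma_B=\mathrm{Id}/m+O(1/N)$. Hence (7.9) holds. By (7.10), with probability tending to one Step 3 is passed and $A_{b-1}\succeq\Theta_b/2$ for all $b$.

It remains to analyze Step 5. Write $a_b=a_b(G^*)$ and $\tau_b=\xi_b^TA_{b-1}^{-1}\xi_b$. The rank-one formulas for the determinant and the inverse give
$$\log\frac{u_b(G^*)}{u_{b-1}(G^*)}=-\frac12\log(1-\tau_b)+a_b-\frac{\tau_b}2-\frac{(a_b-\tau_b)^2}{2(1-\tau_b)} .$$
For $|a_b|,\tau_b\le1/4$, this equals $\log(1+a_b)+O(|a_b|^3+\tau_b^{3/2})$. So the acceptance probability tends to one if
$$\sum_b\big(|a_b|^3+\tau_b^{3/2}\big)\to0\quad\text{in probability}. \tag{7.11}$$

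By (7.7) and (7.8), $\|\xi_b\|\prec m^{-5}$, and hence $\tau_b\prec m^{-9}$. Within a cell,
$$\sum\tau_b\le-\sum\log(1-\tau_b)=-\log\det A_B\le2k\log(2m).$$
Put $y_\ell^2=K\sum_{b\in\text{cell }\ell}\|ED_b\|^2$, so that $\sum_\ell y_\ell^2\le Cn^{1/8}$. After multiplication by $\Theta_b^{-1/2}$, the coefficients $(v_{b'})_{b'\ge b}$ have a bounded sum of squares. Factoring out the whitening matrix and using Lemma 7.3(a), we obtain
$$\|A_{b-1}^{-1/2}(S_B-S_{b-1})\|\prec1+y_\ell .$$
The added normal noise contributes $\prec1$, because $A_B\preceq A_{b-1}$. Hence $|a_b|\prec\tau_b^{1/2}(1+y_\ell)$. The sum in (7.11) is therefore
$$\prec m^{-9/2}\sum_\ell(1+y_\ell)^3\le Cm^{-9/2}(m^4+n^{3/16})\le Cm^{-1/2}.$$
This proves $d_{TV}(G,\bar G)\to0$.

Finally, the deterministic whitening matrix of a cell equals $V(f(\omega))^{-1/2}+O(1/N)$ throughout that cell. The function $V(f)^{-1/2}\mathcal Lf$ is within $O(N^{-2})$ of its cellwise affine projection. For affine functions, the discrete coefficients in $E\bar S$ and the Legendre coefficients in $\mu$ differ by a relative error $O(\log^3n/m)$. This accounts for the pilot bands, the omitted tapers and the factor $1-1/m$. Thus
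$$\|E\bar S-\mu(f)\|\le C\sqrt n\,\Big(\frac1B+\frac1{N^2}+\frac{\|\mathcal Lf\|_2\log^3n}m\Big)\to0. \tag{7.12}$$
$\square$

### 7.3. Proofs of Section 3

*Proof of Theorem 3.1.* Part (a) follows from Lemma 7.5.

(b) In the ideal null model, condition on the odd bands. Lemma 7.1 gives $E\mathcal E_i\le1$. Markov's inequality and (7.3) give the bound on the size.

For $f\in\mathcal F\setminus\mathcal F_n$, choose $i$ so that $\delta=\operatorname{tr}(L_if)$ satisfies $n\|\delta\|_2^2\ge n^{1/8}/k$. We work with the ideal coefficients and drop the index $i$. Put
$$U_1=\sum_g\bar D_g\sum_{b\in g\text{ even}}D_b,\qquad U_2=\sum_g\bar D_g^2\sum_{b\in g\text{ even}}D_b^2 .$$
We have $h\to0$ and $\max_b|D_b|=O_P(1)$. So, with probability tending to one,
$$\log\mathcal E\ge hU_1-h^2U_2. \tag{7.13}$$

Let $\bar\delta$ be the step function of group averages of $\delta$. The interpolation inequality $\|\delta'\|_2^2\le C\|\delta\|_2(\|\delta\|_2+\|\delta''\|_2)$ gives
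$$\|\delta-\bar\delta\|_2\le C\|\delta\|_2^{1/2}/P=o(\|\delta\|_2),$$
since $2/9>7/32$. The $D_b$ are independent, with means $\delta(\lambda_b)+O(1/B)$ and variances $O(1/K)$. Therefore
$$EU_1\sim\frac{B\|\delta\|_2^2}{2\pi},\qquad\operatorname{Var}U_1\le CB^2\Big(\frac{\|\delta\|_2^2}n+\frac P{n^2}\Big)=o\big((EU_1)^2\big),$$
$$hEU_2\le Ch\Big(B\|\delta\|_2^2+\frac{BP}{nK}\Big)=o(EU_1).$$
With probability tending to one, $\log\mathcal E\ge chB\|\delta\|_2^2\ge cn^{1/72}$, which exceeds the threshold.

(c) Write $f^{-1}=f_0^{-1}-L(\theta)$, where $L(\theta)=\sum_i\theta_iL_i$. Then $f-f_0=fL(\theta)f_0$, and
$$\theta^T\mathcal Lf=\operatorname{tr}\big(L(\theta)fL(\theta)f_0\big)\ge c\|\theta\|^2 .$$
By (7.8), $f-f_0=O(1/N)$. The function $\theta$ has a bounded second derivative, so there is a cellwise affine $\bar\theta=\theta+O(N^{-2})$. Define $\bar f_b$ by
$$\bar f_b^{-1}=f_0(\lambda_b)^{-1}-L(\bar\theta(\lambda_b)).$$
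Then $\bar f_b=f(\lambda_b)+O(N^{-2})$.

Let $K'=\lceil n/(2B)\rceil+1$ and $n'=2BK'\ge n+2B$. Each band contains $K'$ of the points $\omega_j=2\pi(j-1/2)/n'$, $j\le n'/2$. For $\omega_j\in\Omega_b$, let the $z_j$ be independent circular complex normal vectors with covariance $\bar f_b$. Put
$$X'_t=2\sqrt{2\pi/n'}\ \operatorname{Re}\sum_jz_je^{it\omega_j},\qquad t\le n .$$
By Jackson's theorem, $f$ is within $O(1/B)$ of a trigonometric polynomial of degree $B$. Quadrature at the equispaced points $\pm\omega_j$ is exact for degrees below $n'$. Hence the covariance matrices of $(X_t)_{t\le n}$ and $(X_t')_{t\le n}$ differ by $O(N^{-2})$ in operator norm. By (7.6), their laws are at distance $O(\sqrt n/N^2)=o(1)$.

For known $f_0$, the laws of $(z_j)$ form an exponential family in the coefficients of $\bar\theta$. Define $v'_b$ like $v_b$, but using all bands of the cell, and let $\omega^{(\ell)}$ be the midpoint of cell $\ell$. The statistic $S'$ with blocks
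$$S'_\ell=\frac1{\sqrt{K'}}\sum_{b\in\text{cell }\ell}\ \sum_{\omega_j\in\Omega_b}v_b'\otimes V(f_0(\omega^{(\ell)}))^{-1/2}\mathcal L(z_jz_j^*)$$
is sufficient. Its blocks are independent, with covariances $\mathrm{Id}+O(1/N)$. As in (7.12), $ES'=\mu(f)+o(1)$.

Apply Lemma 7.4 to each standardized block, with $\varepsilon=O(m^{-11/2})$, and then apply (7.6). This gives
$$d_{TV}\big(S',\mathcal N(\mu(f),\mathrm{Id})\big)\to0.$$
Given $y$, let $\Pi_n$ draw $(z_j)$ from its conditional law given $S'=y$ and return $X'$. By sufficiency, this kernel depends on $f_0$ only. $\square$

*Proof of Corollary 3.1.* The test $y\mapsto\int\psi_n\,d\Pi_n(y,\cdot)$ has standard normal size at most $\alpha+o(1)$, by Theorem 3.1(c). Multiply it by a constant in $[0,1]$ that tends to one, so that its size is at most $\alpha-k/n-2n\sqrt\eta$. Call the result $\chi_n$.

The level follows from Theorems 2.1 and 3.1(b). The power comparison follows from Theorem 3.1(a) and (c) on $\mathcal F_n$, and from part (b) outside $\mathcal F_n$. $\square$

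### 7.4. Proofs of Section 4

*Proof of Theorem 4.1.* By Lemma 7.3(c), and after passing to subsequences, we may assume that we are in one of the two situations of Lemma 7.5. We use the ideal coefficients throughout.

*The quadratic statistic.* By Lemma 7.5(a), it suffices to consider sequences that satisfy (7.9). We can write $\bar G-E\bar S=UY$ for a deterministic matrix $U$ with $UU^T=\mathrm{Id}$. Each column of $U$ is supported in one cell block. The columns that belong to bands have norm at most $m^{-9/2}R^{O(1)}$.

The matrix $Q=U^TW_nU$ therefore has norm one, trace $\operatorname{tr}W_n$, and $o(N)\cdot O(m^{10})=o(B)$ nonzero entries per row. Moreover,
$$\|Q^0\|^2\le m^{10}m^{-18}R^{O(1)}\to0 .$$
In the Gaussian model, $T_n(UY)$ converges in law to $\mathcal N(0,1)$, by Lemma 7.5(b) and $\|W_n\|_{\rm op}\to0$. Its moments converge by Lemma 7.3(a). Lemma 7.3(b) and the method of moments give the same limit under the actual noise.

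Under $H_0$ we have $E\bar S=0$. Lemma 7.5(b) then bounds the rejection probability of the quadratic test by $\alpha+o(1)$.

In the situation of (b), Lemma 7.5(c) gives $(E\bar S)^TW_nE\bar S\to\sqrt2\nu$. Hence
$$\|W_nE\bar S\|^2\le\|W_n\|_{\rm op}\,(E\bar S)^TW_nE\bar S\to0 .$$
The cross term in $T_n(\bar G)$ is thus negligible, and $T_n(\bar G)$ converges in law to $\mathcal N(\nu,1)$. Lemma 7.5(c) now gives the bound in (b).

*The companion test under $H_0$.* Use the notation of the proof of Theorem 3.1(b). Let $\sigma_g^2$ and $\rho_g^2$ be the variances of $\bar D_g$ and $\sum_{b\in g\text{ even}}D_b$ in the Gaussian model. Then $\sigma_g^2\prec P/B$ and $\rho_g^2\prec B/P$. Put $v=\sum_g\sigma_g^2\rho_g^2$. Lemma 7.3(a) yields
$$U_1\prec\sqrt v,\qquad \bar D_g\prec\sigma_g,\qquad \sum_{b\in g\text{ even}}D_b^2-\rho_g^2\prec\rho_g,\qquad \sum_g\rho_g^2\bar D_g^2-v\prec\sqrt v .$$
Since $\sum_g\sigma_g^2\rho_g\prec P^{3/2}B^{-1/2}\le C$, it follows that $U_2-v\prec1+\sqrt v$.

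Now $\beta(s)\le e^{s-s^2/4}$ for all $s$. For each $\varepsilon>0$, with probability tending to one,
$$\log\mathcal E\le hU_1-\frac{h^2U_2}4\le n^\varepsilon(1+h\sqrt v)-\frac{h^2v}4\le2n^{2\varepsilon}.$$
So the size of the companion test tends to zero. This completes (a), and with it the exactness claimed in (b).

*Fixed alternatives.* By (7.7), $U_1/B\to\|\delta\|_2^2/(2\pi)>0$ in probability for some coordinate, and $U_2=O_P(B)$. Then (7.13) proves (c). $\square$

### 7.5. Proofs of Section 5

*Proof of Theorem 5.1.* (a) The averages of $f$ over the intervals of finer and finer partitions lie in $\mathcal C$ and converge to $f$ in $L^1$. Approximate each average by a finite convex combination of elements of $\mathcal M$. Then let these elements alternate rapidly within the interval, in the proportions of the combination.

This gives null densities whose first $n$ autocovariances converge to those of $f$. The covariance matrix of the sample under $f$ is nonsingular. So the laws converge in total variation, and the power at $f$ is at most $\alpha$.

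(b) Use the bands and tapers of Assumption 3.1, but take $R=n$. Enumerate the pairs $(L^{(\iota)},\Omega^{(\iota)})$, $\iota\ge1$, where $\Omega^{(\iota)}\subset(0,\pi)$ is an interval with rational endpoints and $L^{(\iota)}$ ranges over a countable dense subset of
$$\{L:\ \operatorname{tr}(Lg)\le0\text{ for all }g\in\mathcal C\}.$$
Put
$$\mathcal E=\sum_{\iota,t\ge1}\frac{2^{-\iota}}{t(t+1)}\prod_{b:\,\Omega_b\subset\Omega^{(\iota)}}\beta\Big(\frac tB\operatorname{tr}(L^{(\iota)}I_b)\Big).$$
Reject if Step 1 is passed and $\mathcal E\ge2/\alpha$. By (7.1), Lemma 7.1 and (7.3), the size is at most $\alpha/2+n\sqrt\eta$. Use the trivial test for the finitely many $n$ at which this exceeds $\alpha$ or the tapers are undefined.

Suppose that $f\notin\mathcal C$ on a set of positive measure. Separation and Lebesgue's differentiation theorem give a pair $(L,\Omega)$ in the list with
$$c_*=\frac1\pi\int_\Omega\operatorname{tr}(Lf)\,d\omega>0.$$
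By Bessel's inequality, $\max\tilde f\le\sum_t\|X_t\|^2/(2\pi K)=o_P(n)$ and $M_*=O(n)$. So Step 1 is passed with probability tending to one, and by (7.2) we may use the ideal coefficients.

Bessel's inequality also gives $\kappa_b\le n/(2\pi K)\sim B/\pi$, while $\int_{\Omega_b}\kappa_b\ge1-\eta^2$. Hence $(\pi/B)\sum_b\kappa_b\mathbf 1_{\Omega_b}$ is bounded and tends to $1$ in measure. The independent variables $s_b=\operatorname{tr}(LI_b^\circ)/B$, for $\Omega_b\subset\Omega$, therefore satisfy
$$\sum_bEs_b\to c_*,\qquad\sum_bEs_b^2\le C\sum_b\Big(\int_{\Omega_b}\operatorname{tr}f\Big)^2+o(1)\to0 .$$
For each fixed $t$, the product $\prod_b\beta(ts_b)$ thus converges in probability to $e^{tc_*}$. For $t$ large, this single term makes $\mathcal E$ exceed $2/\alpha$ with probability tending to one. $\square$
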